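# Singularities without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local learning coefficient (LLC) measures the effective dimension of a singular model near a solution. For a graph attention head with embedding dimension $d$ and head dimension $k$, its exact value is known when the data identify the whole query–key matrix. This takes at least $d^2$ observed logit differences, although the head has only $2dk$ parameters. We compute the LLC without this assumption. For arbitrary queries, arbitrary teacher factors and generic keys, it is half the minimum of an explicit cost over subsets of the inputs. We also treat keys shared between nodes, on any graph whose degree is at most a small constant times $k$. There, for generic features and a canonical teacher, the LLC is the smaller of the identifiable value and half the number of observed logit differences. In both settings we determine the multiplicity away from ties.

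## 1 Introduction

Singular Learning Theory (SLT) replaces the parameter count by the learning coefficient (Watanabe, 2009). Its local version is usually estimated by posterior sampling (Lau et al., 2025), and few exact values are known. Aoyagi and Watanabe (2005) solved reduced-rank regression, and Aoyagi (2024) and Pepin Lehalleur and Rimányi (2024) treated deep linear networks.

Varadarajan et al. (2026, Theorem 2) showed that a graph attention head, at the canonical factorization of a rank-$r$ teacher, has coefficient and multiplicity

$$
2\lambda_r=d(k+r)-\Big\lfloor \frac{(k+r)^2}{4}\Big\rfloor,\qquad
m_r=\begin{cases}1,&k-r\text{ even},\\2,&k-r\text{ odd}.\end{cases}\tag{1}
$$

Their identifiability assumption makes the loss comparable to $\|AB^\top-C_\star\|^2$. Treisman (2026) has since computed the coefficient of that function at every factorization of $C_\star$, and reports an independent solution of the same problem.

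These results require every entry of the product to be determined by the data. On a smaller design the attention loss sees only a projection of the product, and it is no longer a reduced-rank regression loss. Jacobian ranks of such projections are studied in matrix completion (Király et al., 2015), but the Jacobian at a singular point does not determine the LLC.

**Setup.** We keep the teacher–student model of Varadarajan et al., with a frozen equivariant encoder and a trainable query–key block. The design is finite and can have any size. It provides $N$ logit differences in total.

**Our Results.** Theorem 1 gives the exact LLC for every teacher pair, every list of queries, all neighbourhood sizes and almost all keys. It contains (1) and its extension to other factorizations as the fully observed case. For $T$ generic inputs on a regular graph, Corollary 1 gives a closed form. In particular, the coefficient equals $\lambda_r$ exactly when $T\ge d$ and $N\ge2\lambda_r$, so fewer than $2dk$ logit differences can suffice. Corollary 2 computes the LLC from $k-r+1$ Fisher ranks.

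Theorem 2 allows every node to be queried on the same feature matrix. For sparse graphs, including Cayley graphs of small degree, it gives $\lambda=\min\{N/2,\lambda_r\}$.

The proofs average the partition function over the features. This is an analytic form of the Bertini principle for thresholds (Kollár, 1997). Section 3 extends the singular-value calculation of Treisman (2026, Section 4.4) to residuals of different sizes. Section 5 uses Fourier transforms of quadratic equations indexed by a graph, as Xie (2026) does over finite rings.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $A,B\in\mathbb R^{d\times k}$ | Query and key matrices, $1\le k\le d$ |
| $A_\star,B_\star$ | Teacher factors; $C_\star=A_\star B_\star^\top$ has rank $r$ |
| $\Delta$ | The error $AB^\top-C_\star$ |
| $H$ | Encoder output, with rows $h_i^\top$ |
| $\mathcal A_i$ | Nodes visible to node $i$ |
| $\Lambda$ | The number $2\lambda_r$ in (1) |
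| $\sigma_1\ge\sigma_2\ge\cdots$ | Singular values |
| $X_\pm$ | The parts $(X\pm X^\top)/2$ of a square matrix |

The teacher is *canonical* if $A_\star$ and $B_\star$ both have rank $r$. A gauge map $(A,B)\mapsto(A\xi,B\xi^{-\top})$ then makes their last $k-r$ columns zero. Constants in $\lesssim$ and $\asymp$ never depend on the scales $\tau,L,e$ used below.

## 2 SLT context and the attention loss

### 2.1 Loss and LLC

**Definition 1.** Let $K\ge0$ be analytic, and let $U$ be a small ball around one of its zeros. The LLC $\lambda$ and its multiplicity $m$ are given by

$$
Z_U(\tau)=\int_Ue^{-\tau K(\theta)}\,d\theta\asymp\tau^{-\lambda}(\log\tau)^{m-1},\qquad\tau\to\infty .
$$

The pair exists. It is unchanged by inserting a smooth positive density or by replacing $K$ with a comparable function (Watanabe, 2009).

**Lemma 1 (Averaging).** *Suppose a random analytic loss satisfies $\mathbb E Z_\Omega(4^L)\lesssim2^{-\Phi L}L^{\ell-1}$ for integers $L\ge1$, where $\Omega$ is open. Then almost surely, at every zero in $\Omega$, either $2\lambda>\Phi$, or $2\lambda=\Phi$ and $m\le\ell$.*

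*Proof.* By Fatou's lemma, $\liminf_L2^{\Phi L}L^{1-\ell}Z_\Omega(4^L)$ is almost surely finite. Now use $Z_U\le Z_\Omega$. ∎

### 2.2 Attention mechanism and finite designs

Node $i$ attends to $j\in\mathcal A_i$ with probability proportional to the exponential of $k^{-1/2}h_i^\top AB^\top h_j$ plus a fixed bias. An input consists of a graph, its features and a queried node. The loss $K$ is a positively weighted sum, over inputs $t=1,\dots,T$, of KL divergences from the teacher.

If input $t$ queries node $i$, put $x_t=h_i$ and $q_t=|\mathcal A_i|-1$. We assume $q_t\ge1$. Fix $j_0\in\mathcal A_i$, and let $Y_t\in\mathbb R^{d\times q_t}$ have the columns $h_j-h_{j_0}$ for $j\in\mathcal A_i\setminus\{j_0\}$. Write $q(S)=\sum_{t\in S}q_t$ and $N=\sum_tq_t$.

**Lemma 2 (Observed residuals).** *On bounded parameter sets,*

$$
K\asymp K_Y:=\sum_{t=1}^T\|Y_t^\top\Delta^\top x_t\|^2.\tag{2}
$$

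*Proof.* On input $t$, the student's and teacher's vectors of logit differences differ by $k^{-1/2}Y_t^\top\Delta^\top x_t$. The KL divergence is the Bregman divergence of $s\mapsto\log(1+\sum_je^{s_j})$, whose Hessian is continuous and positive definite. ∎

Identifiability says that (2) is positive definite in $\Delta$, which forces $N\ge d^2$. Closing the design under graph automorphisms only repeats summands, because the encoder and mask are equivariant. One representative of each orbit is therefore enough.

## 3 Volume across scales

Fix a constant $R\ge1$, and define the rank of $B$ at scale $n$ by

$$
b_n(B)=\#\{l:\sigma_l(B)>R\,2^{-n}\}.
$$

In the next lemma, $B$ and $a\in\mathbb R^k$ range over fixed bounded sets.

**Lemma 3 (Volume of a rank profile).** *Consider matrices with prescribed values $b_n(B)=b_n$ for $1\le n\le L$.*

*(a) Let $f_1,\dots,f_\rho$ be orthonormal, let $L\ge e_1\ge\dots\ge e_\rho\ge0$ be integers, and put $\rho_n=\#\{i:e_i\ge n\}$. The set of $B$ for which each inequality $\|Ba-f_i\|\lesssim2^{-e_i}$ has a solution has volume*

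$$
\lesssim2^{-\sum_{n\le L}(d-b_n)(k-b_n+\rho_n)} .
$$

*(b) For integers $0\le e\le L$,*

$$
\min\{1,2^{-e}/\sigma_l(B)\}\lesssim2^{-\#\{n\le e\,:\,b_n\ge l\}} .
$$

*For any $f$, the set $\{a:\|Ba-f\|\lesssim2^{-e}\}$ has volume $\lesssim2^{-\sum_{n\le e}b_n}$.*

*The constants are uniform in the profile and in the vectors $f_i,f$.*

The proof is in Appendix A.1. The following count sums these estimates over profiles.

**Lemma 4 (Summing over chains).** *Let $E$ be a function on a finite partially ordered set. Let $\Phi$ be its minimum, and let $\ell$ be the largest size of a chain of minimizers. Then*

$$
\sum_{s_1\preceq\dots\preceq s_L}2^{-\sum_nE(s_n)}\lesssim2^{-\Phi L}(1+L)^{\ell-1}.
$$

*Proof.* A sequence is determined by the chain it visits and the time it spends at each element. Factor out $2^{-\Phi L}$. The times at non-minimizers give convergent geometric sums. At most $\ell$ times remain, and their sum is prescribed. ∎

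## 4 Generic keys and an arbitrary teacher

### 4.1 The cost of a set of inputs

Fix the teacher and the queries. For $S\subseteq\{1,\dots,T\}$, let

$$
U_S=\operatorname{span}\{x_t:t\in S\},\qquad\mathcal N_S=U_S\cap\ker C_\star^\top,
$$

$$
r_S=\dim C_\star^\top U_S,\qquad\nu_S=\dim\mathcal N_S,\qquad\mu_S=\dim A_\star^\top\mathcal N_S .
$$

Call $(S,b)$ *admissible* if $b$ is an integer with $\operatorname{rank}B_\star\le b\le k-\mu_S$. This range is nonempty because $A_\star^\top\mathcal N_S\subseteq\ker B_\star$. For a canonical teacher it is $r\le b\le k$. Define

$$
E_0(S,b)=(d-b)(k-b)+d\,r_S+b\,\nu_S,\qquad E(S,b)=E_0(S,b)+q(S^c).\tag{3}
$$

The terms count the conditions needed to give $B$ rank $b$, to make $\Delta^\top$ vanish on $U_S$, and to fit the other inputs one logit at a time.

Let $\Phi$ be the minimum of $E$ over admissible pairs. Order the pairs by $(S,b)\preceq(S',b')$ if $S\supseteq S'$ and $b\le b'$. Let $\ell$ be the largest size of a chain of minimizers. Since

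$$
E(S,b+1)-E(S,b)=\nu_S-(d+k-2b-1),\tag{4}
$$

a given $S$ occurs in at most two minimizers, and their values of $b$ are consecutive.

### 4.2 Estimates for the partition function

**Proposition 1 (Upper estimate).** *Let the entries of $Y=(Y_t)$ be independent standard Gaussians. On a small neighbourhood $\Omega$ of the teacher, the loss $K_Y$ satisfies*

$$
\mathbb EZ_\Omega(4^L)\lesssim2^{-\Phi L}L^{\ell-1}.
$$

*Proof.* Put $S_n=\{t:\|\Delta^\top x_t\|\le2^{-n}\}$. The sequence $(S_n,b_n)$ is nondecreasing for $\preceq$.

*Admissibility.* For each $S$, choose a $\mu_S$-dimensional subspace of $\mathcal N_S$ on which $A_\star^\top$ is injective. For small $\Omega$, we have $\|A^\top z\|\gtrsim\|z\|$ on this subspace. If $S_n=S$, we also have $\|BA^\top z\|=\|\Delta^\top z\|\lesssim2^{-n}\|z\|$ there. For $R$ large enough, the min–max principle gives $b_n\le k-\mu_S$. The nonzero singular values of $B_\star$ stay away from zero on $\Omega$. Hence $(S_n,b_n)$ is admissible for all $n$ beyond a fixed $n_0$.

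*Volume.* Fix $(S_n,b_n)_{n\le L}$ and set $e_t=\#\{n\le L:t\in S_n\}$. List the queries by decreasing $e_t$, dropping each one that lies in the span of its predecessors. Apply Gram–Schmidt to their images under $C_\star^\top$, keeping any zero vectors that arise. Perform the same triangular operations on the queries.

This gives independent vectors $z_i$ with inherited exponents $e_i$ and $\|\Delta^\top z_i\|\lesssim2^{-e_i}$. The nonzero vectors $C_\star^\top z_i$ are orthonormal. The $z_i$ with $e_i\ge n$ form a basis of $U_{S_n}$, and exactly $r_{S_n}$ of them have nonzero image. Only finitely many orders occur, so the constants are uniform.

The vectors $A^\top z_i$ are part of a linear coordinate system for $A$. Apply Lemma 3(b) to each of them, and Lemma 3(a) to the nonzero images. The exponent contributed at scale $n$ is

$$
(d-b_n)(k-b_n+r_{S_n})+b_n(r_{S_n}+\nu_{S_n})=E_0(S_n,b_n).
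$$

*Weight.* If $e_t<L$, then $\|\Delta^\top x_t\|>2^{-e_t-1}$. Therefore

$$
\mathbb Ee^{-4^LK_Y}=\prod_t\big(1+2\cdot4^L\|\Delta^\top x_t\|^2\big)^{-q_t/2}
\lesssim2^{-\sum_tq_t(L-e_t)}=2^{-\sum_{n\le L}q(S_n^c)} .
$$

Each sequence thus contributes $\lesssim2^{-\sum_nE(S_n,b_n)}$. Discard the first $n_0$ scales and apply Lemma 4. ∎

**Proposition 2 (Lower estimate).** *Let $(S,b)$ be a minimizer. Put $\epsilon=1$ if $(S,b+1)$ is also a minimizer, and $\epsilon=0$ otherwise. For almost every $Y$ and every neighbourhood $U$ of the teacher,*

$$
Z_U(\tau)\gtrsim\tau^{-\Phi/2}(\log\tau)^\epsilon .
$$

The proof, in Appendix A.2, moves to a nearby factorization of $C_\star$. Minimality of $(S,b)$ implies that the conditions counted by (3) are independent there.

### 4.3 Exact coefficient and multiplicity

**Theorem 1 (Exact LLC without identifiability).** *Fix any teacher pair, any queries $x_1,\dots,x_T$ and any integers $q_t\ge1$. For Lebesgue-almost every $Y$, the LLC at the teacher is*

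$$
\boxed{\;\lambda=\frac12\min_{\substack{S\subseteq\{1,\dots,T\}\\ \operatorname{rank}B_\star\le b\le k-\mu_S}}\Big\{(d-b)(k-b)+d\,r_S+b\,\nu_S+\sum_{t\notin S}q_t\Big\}\;}
$$

*and $m\le\ell$. If all minimizers have the same set $S$, then $m$ equals the number of minimizers.*

*Proof.* Combine Lemmas 1 and 2 with Propositions 1 and 2. If the minimizing set is unique, take the smallest minimizing $b$. Then $\ell=1+\epsilon$ by (4), so the two bounds on $m$ agree. ∎

The theorem applies almost surely whenever $Y$ has a density conditional on the queries. For example, this holds on any graph when the inputs are drawn independently and the encoder output has a density.

To recover the identifiable case, take a basis of queries and $q_t=3d^2$. Then $K_Y\asymp\|\Delta\|^2$ for almost every $Y$, and only the full set $S$ can minimize. The formula becomes

$$
2\lambda=\min\{d(k+r)-b(k+r-b):\ \operatorname{rank}B_\star\le b\le k+r-\operatorname{rank}A_\star\}.
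$$

This covers every factorization, and it reduces to (1) for a canonical teacher.

**Corollary 1 (Regular graphs).** *Let the teacher be canonical, and let $q_t=q$ for all $t$. Put*

$$
s_T=\max\{0,\min(T,d)-d+k-r\},\qquad
f(T)=k\min(T,d)+(d-k)\min(T,r)-\lfloor s_T^2/4\rfloor .
$$

*For almost all queries and keys, $2\lambda=\min\{Tq,f(T)\}$. If $Tq<f(T)$, then $m=1$. If $Tq>f(T)$, then $m=1$ for even $s_T$ and $m=2$ for odd $s_T$. Moreover, $\lambda=\lambda_r$ if and only if $T\ge d$ and $Tq\ge2\lambda_r$.*

*Proof.* For generic queries and $|S|=n$,

$$
E_0(S,b)=(d-b)(k-b)+(d-b)\min(n,r)+b\min(n,d),
$$

which is concave in $n$. With $c=k-b$, it equals

$$
k\min(n,d)+(d-k)\min(n,r)-c(\nu_S-d+k-c).
$$

Its minimum over $0\le c\le k-r$ is $f(n)$, attained twice exactly when $s_n$ is odd. Thus $f(n)+q(T-n)$ is concave. Its minimum is attained at $n=0$ or $n=T$, and at no other $n$ if the two endpoint values differ. Finally, $f$ is nondecreasing and $f(d-1)<f(d)=\Lambda$. ∎

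For $d=768$, $k=64$, $r=16$ and $q=63$, formula (1) holds exactly from $T=950$ onward. Identifiability requires $T\ge9363$.

The next corollary and Appendix A.2 use two facts from linear algebra. First, let $P$ be a linear map on a space $U$, and let $B$ have values in $\mathbb R^d$. The image of $(\dot P,\dot B)\mapsto\dot BP+B\dot P$ consists of the maps that send $\ker P$ into $\operatorname{im}B$. Its dimension is

$$
d\operatorname{rank}P+\operatorname{rank}B\,(\dim U-\operatorname{rank}P).\tag{5}
$$

Second, choose $q_t$ vectors from each of the subspaces $F_1,\dots,F_T$ of a vector space. By Rado's theorem in its rank form (Rado, 1942; Perfect, 1969), the largest possible dimension of their span is

$$
\min_S\Big\{\dim\sum_{t\in S}F_t+q(S^c)\Big\}.\tag{6}
$$

Almost every choice attains this value, since minors are polynomials.

**Corollary 2 (Fisher ranks and the global coefficient).** *Let the teacher be canonical. For each $r\le b\le k$, fix $B_b$ of rank $b$ with $A_\star B_b^\top=C_\star$. Let $\mathcal I_b$ be the Fisher matrix at $(A_\star,B_b)$. For almost every $Y$,*

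$$
2\lambda=\min_{r\le b\le k}\{(d-b)(k-b)+\operatorname{rank}\mathcal I_b\}.
$$

*No zero of $K$ has a smaller LLC, including the zeros with $AB^\top\ne C_\star$.*

*Proof.* The Fisher rank is the Jacobian rank of the residuals in (2). By (5), the differential of $\Delta^\top|_{U_S}$ at $(A_\star,B_b)$ has rank $dr_S+b\nu_S$. The formula now follows from (6) and Theorem 1.

On an arbitrary ball $\Omega$, the proof of Proposition 1 works with the minimum taken over all $S$ and all $0\le b\le k$. This minimum is still $\Phi$, because $\nu_S\le d-r$ makes (4) negative for $b<r$. Apply Lemma 1 to balls of integer radius. ∎

## 5 Shared keys on a sparse graph

Now query any nonempty set $I$ of nodes on a single feature matrix $H$. Several feature matrices can be included by taking a disjoint union of graphs. A feature may serve as a query and as a key in several rows, so Theorem 1 does not apply.

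Join each $i\in I$ to the other nodes in $\mathcal A_i$, and forget directions. Let $D$ be one plus the maximum degree of this graph. Throughout this section the teacher is canonical and $k>512D$.

### 5.1 Symmetric and skew parts of the error

Let $\mathcal M$ be the space of matrices supported on $\{(i,j):i\in I,\ j\in\mathcal A_i\}$ with zero row sums. It has dimension $N$. If $\Pi$ is the orthogonal projection onto $\mathcal M$, Lemma 2 gives

$$
K\asymp K_H(\Delta):=\|\Pi(H\Delta H^\top)\|^2 .
$$

When $\Delta$ is symmetric or skew, the two directions of an edge give the same score error up to sign. We therefore track $\Delta_+$ and $\Delta_-$ separately. Put

$$
J=8D,\qquad p_\pm=\frac12\Big(1\pm\frac1{2d-k}\Big),\qquad\kappa_\pm=dk-\frac{k(k\mp1)}2=(2dk-k^2)p_\pm .
$$

Since $3dk/4\le\Lambda\le2dk-k^2$ and $p_\pm\ge(k-1)/(2k)$, we have

$$
\kappa_\pm\ge\Lambda p_\pm\ge\tfrac38d(k-1)\ge24dJ.\tag{7}
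$$

**Proposition 3 (Averaging over features).** *For standard Gaussian $H$, uniformly in $\Delta$,*

$$
\mathbb Ee^{-\tau K_H(\Delta)}\lesssim\prod_\pm\prod_{l=1}^J\big(1+\sqrt\tau\,\sigma_{12l-11}(\Delta_\pm)\big)^{-Np_\pm/J}.
$$

**Proposition 4 (Volume at two scales).** *Let $\omega$ be the image under $(A,B)\mapsto\Delta$ of Lebesgue measure on a small neighbourhood of the teacher. For either sign, uniformly in $\Delta_0$ and in integers $0\le L_1\le L_2$,*

$$
\begin{aligned}
&\omega\big\{\|\Delta-\Delta_0\|\lesssim2^{-L_1},\ \|(\Delta-\Delta_0)_\pm\|\lesssim2^{-L_2}\big\}\\
&\qquad\lesssim2^{-\Lambda L_1-\Lambda p_\pm(L_2-L_1)}(1+L_1)^{m_r-1}(1+L_2-L_1)^k .
\end{aligned}\tag{8}
$$

The proofs are in Appendices A.3 and A.4.

### 5.2 Exact coefficient and multiplicity

**Theorem 2 (Exact LLC with shared keys).** *Fix any graph, mask and set of queried nodes with $k>512D$, and any canonical teacher of rank $r$. For Lebesgue-almost every $H$,*

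$$
\boxed{\;\lambda=\min\{N/2,\ \lambda_r\}.\;}
$$

*The multiplicity is $1$ if $N<2\lambda_r$, and it is $m_r$ if $N>2\lambda_r$.*

*Proof. Upper estimate for $Z$.* Let $\omega$ be any measure of bounded support that satisfies (8). Put $\tau=4^L$, and classify $\Delta$ by the integers

$$
e_l^\pm=\#\{1\le n\le L:\sigma_{12l-11}(\Delta_\pm)\le2^{-n}\},\qquad1\le l\le J .
$$

Let $\bar e=\sum_\pm(p_\pm/J)\sum_le_l^\pm$ be their weighted average. On a fixed class, Proposition 3 bounds the averaged integrand by a constant times $2^{-N(L-\bar e)}$.

Up to an error $O(2^{-e_J^\pm})$, the matrix $\Delta_\pm$ is a sum of rank-one matrices, twelve for each $l<J$, with norms $\lesssim2^{-e_l^\pm}$. Each such matrix is an outer product of two vectors in $\mathbb R^d$. Its possible values are therefore covered by $\lesssim2^{2d(e_J^\pm-e_l^\pm)}$ balls of radius $2^{-e_J^\pm}$.

It follows that the class is covered by

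$$
\lesssim2^{24d\sum_\pm\sum_l(e_J^\pm-e_l^\pm)}\le2^{\Lambda(p_+e_J^++p_-e_J^--\bar e)}
$$

sets of the form (8), where $L_1=\min_\pm e_J^\pm$ and $L_2=\max_\pm e_J^\pm$. The last inequality uses (7). The exponential factor in (8) equals $2^{-\Lambda(p_+e_J^++p_-e_J^-)}$. Summing over classes gives

$$
\mathbb E\int e^{-4^LK_H}d\omega\lesssim\sum_e2^{-N(L-\bar e)-\Lambda\bar e}(1+L_1)^{m_r-1}(1+L_2-L_1)^k.\tag{9}
$$

If $N<\Lambda$, geometric summation in the $e_l^\pm$ bounds (9) by $O(2^{-NL})$. If $N>\Lambda$, summation in the $L-e_l^\pm$ bounds it by $O(2^{-\Lambda L}L^{m_r-1})$. If $N=\Lambda$, it is at most $2^{-\Lambda L}$ times a polynomial in $L$. By Lemma 1 and Proposition 4, it remains to bound $Z$ from below.

*Lower estimate for $N\ge\Lambda$.* We have $K_H\lesssim\|\Delta\|^2$. Hence (1) gives $Z_U(\tau)\gtrsim\tau^{-\lambda_r}(\log\tau)^{m_r-1}$.

*Lower estimate for $N<\Lambda$.* Split the $k-r$ unused latent indices into two groups whose sizes differ by at most one. Insert small generic columns into $A_\star$ at the first group and into $B_\star$ at the second. The resulting point $\theta'$ still has product $C_\star$. By (5), the image $\mathcal T$ of the differential of $\Delta$ at $\theta'$ has dimension $\Lambda$.

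The columns of the two factors together span a space of dimension at least $k$. So the image of $\mathcal T$ under $X\mapsto X_\pm$ contains all matrices $(XW^\top)_\pm$ with $X\in\mathbb R^{d\times k}$, for a fixed $W$ of rank $k$. These matrices form a space of dimension $\kappa_\pm$. By (7), Lebesgue measure on the unit ball of $\mathcal T$ satisfies (8), and (9) applies to it.

On $\mathcal T$, the function $K_H$ is a quadratic form, so its coefficient is half its rank. By Lemma 1 this rank is almost surely $N$. Thus $(A,B)\mapsto\Pi(H\Delta H^\top)$ is a submersion at $\theta'$, and $Z_U(\tau)\gtrsim\tau^{-N/2}$ for every open $U$ containing $\theta'$. Apply this to a sequence of points $\theta'$ tending to the teacher. ∎

## 6 Limitations and Future Work

We do not determine the multiplicity when different sets $S$ tie in Theorem 1, or when $N=2\lambda_r$ in Theorem 2. In the first case it need not be almost surely constant. Appendix A.5 gives fixed queries for which $m=2$ and $m=3$ both occur with positive probability.

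The constant $512$ is not optimized, but a degree bound of order $k$ is necessary. Let $r=0$ and $d\ge2$, and query one node that sees itself and $k+1$ others. Then $D=k+2$, and Corollary 1 gives $2\lambda=k<\min\{N,\Lambda\}$.

We leave open the case of shared keys on dense graphs or at non-canonical teachers. Both theorems also exclude a null set of features, which may contain specially structured encodings.

## References

- M. Aoyagi (2024). Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks* 172, 106132.
- M. Aoyagi and S. Watanabe (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18, 924–933.
- H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20.
- F. Király, L. Theran and R. Tomioka (2015). The algebraic combinatorial approach for low-rank matrix completion. *JMLR* 16.
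- J. Kollár (1997). Singularities of pairs. *Proc. Sympos. Pure Math.* 62.
- E. Lau, Z. Furman, G. Wang, D. Murfet and S. Wei (2025). The local learning coefficient: a singularity-aware complexity measure. arXiv:2308.12108.
- R. Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- S. Pepin Lehalleur and R. Rimányi (2024). Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.
- H. Perfect (1969). A generalization of Rado's theorem on independent transversals. *Proc. Cambridge Philos. Soc.* 66.
- R. Rado (1942). A theorem on independence relations. *Quarterly Journal of Mathematics* 13.
- Z. Treisman (2026). Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638.
- V. Varadarajan, M. More, A. Das and D. Gupta (2026). Symmetries and singularities. arXiv:2609.14663.
- S. Watanabe (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
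- Y. Xie (2026). Sharp FRS and singularity thresholds for off-diagonal Gram maps. arXiv:2610.02585.

## A Proof details

### A.1 Singular-value volumes

We prove Lemma 3. Write $B=O\Sigma O'^\top$, where $O\in O(d)$ has columns $o_l$, and set $\sigma_l=0$ for $l>k$. For $l\le d$, put $u_l=\#\{n\le L:b_n<l\}$. Then $\sigma_l\lesssim2^{-u_l}$, and $\sigma_l\asymp2^{-u_l}$ if $u_l<L$. Hence

$$
\min\{1,2^{-e}/\sigma_l\}\lesssim2^{-\max(0,e-u_l)}.
$$

This is the first claim of (b). The second follows by applying it to each coordinate of $O'^\top a$.

For (a), Lebesgue measure on $B$ is a constant multiple of

$$
\prod_{l\le k}\sigma_l^{d-k}\prod_{l<l'\le k}(\sigma_l^2-\sigma_{l'}^2)\,d\sigma\,dO\,dO',
$$

where $dO$ and $dO'$ are Haar measures (Muirhead, 1982, Chapters 2–3). The density is at most $\prod_l\sigma_l^{d+k-2l}$. The integral over $\sigma$ is therefore

$$
\lesssim2^{-\sum_{l\le k}(d+k-2l+1)u_l}=2^{-\sum_n(d-b_n)(k-b_n)} .
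$$

The conditions on the $f_i$ force the matrix $P=(\langle o_l,f_i\rangle)$ into the box $|P_{li}|\lesssim2^{-\min(u_l,e_i)}$. Under Haar measure, $P$ is a uniform orthonormal frame. A standard Gaussian $d\times\rho$ matrix has the law of $PW$, where $W$ is upper triangular and independent of $P$.

The event $\|W\|\le1$ has positive probability. On this event, right multiplication by $W$ enlarges the box by at most a constant factor, because the $e_i$ are nonincreasing. The Gaussian density is bounded. So the probability that $P$ lies in the box is

$$
\lesssim2^{-\sum_{l,i}\min(u_l,e_i)}=2^{-\sum_n(d-b_n)\rho_n}.
$$

Multiplying the two bounds proves (a). ∎

### A.2 Coordinates at a nearby factorization

We prove Proposition 2. If $(S,b+1)$ is admissible, (4) gives $\nu_S\ge d+k-2b-1\ge k-b$. Otherwise $k-b=\mu_S\le\nu_S$. In both cases

$$
\nu_S\ge k-b.\tag{10}
$$

Put $c=k-b-\epsilon$, so that $c\ge\mu_S$. If $\epsilon=1$, then (4) gives $\nu_S-c=d-b\ge1$.

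**The nearby point.** Let $\mathcal N=\ker C_\star^\top$, $\mu=\dim A_\star^\top\mathcal N$ and $g=\max\{0,\mu-k+b\}$. Since $A_\star^\top\mathcal N\subseteq\ker B_\star$,

$$
b-g=\min\{b,k-\mu\}\ge\operatorname{rank}B_\star\ge r.\tag{11}
$$

We can therefore split $\mathbb R^k=W_0\oplus\dots\oplus W_4$, with dimensions $r,\ c,\ \epsilon,\ g,\ b-g-r$, so that

$$
W_0=A_\star^\top(\mathcal N^\perp),\qquad A_\star^\top\mathcal N_S\subseteq W_1,\qquad
A_\star^\top\mathcal N\subseteq W_1\oplus W_2\oplus W_3\subseteq\ker B_\star .
$$

After a gauge map, these summands define column blocks $A_0,\dots,A_4$ and $B_0,\dots,B_4$. Some blocks may be empty. At the teacher, $B_1,B_2,B_3$ and $A_4$ are zero, $\ker A_0^\top=\mathcal N$, and $A_2^\top,A_3^\top$ vanish on $\mathcal N_S$.

Changing $A_1,A_3,B_4$ leaves the product equal to $C_\star$. An arbitrarily small change gives a point $\theta'$, independent of $Y$, with three properties:

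1. $A_1^\top\mathcal N_S=\mathbb R^c$. This is possible by (10).
2. $A_3^\top$ vanishes on $\mathcal N_S$ and has rank $\min\{g,\nu_{S'}-\nu_S\}$ on $\mathcal N_{S'}$ for every $S'\supseteq S$.
3. $[B_0\ B_4]$ has rank $b-g$.

**A gauge section.** Write $\bar A=[A_0\ A_3\ A_4]$ and $\bar B=[B_0\ B_3\ B_4]$. Both have $b$ columns. Choose a basis $[X_0\ X_1\ X_2]$ of $U_S$ such that $[X_1\ X_2]$ is a basis of $\mathcal N_S$ and $A_1^\top X_1$ is invertible at $\theta'$.

Near $\theta'$, there is a unique way to subtract combinations of the columns of $A_1$ from the other columns so that

$$
A_2^\top X_1=0,\qquad\bar A^\top X_1=0.\tag{12}
$$

Compensating in $B_1$ makes this a gauge map that depends analytically on $A$. Parameter space is thus locally the product of the section (12) and coordinates on which the loss does not depend. We work in the section, where

$$
\Delta^\top X_1=B_1A_1^\top X_1,\qquad
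\Delta^\top X_2=B_1A_1^\top X_2+\bar B\bar A^\top X_2+B_2A_2^\top X_2 .
$$

Consequently $K_Y\lesssim\|u\|^2+\|v\|^2\|w\|^2$, with

$$
u=\big(B_1,\ \bar A^\top X_2,\ \Delta^\top X_0,\ (Y_t^\top\Delta^\top x_t)_{t\notin S}\big),\qquad v=B_2,\qquad w=A_2^\top X_2 .
$$

The number of entries of $u$ is

$$
dc+b(\nu_S-c)+dr_S+q(S^c)=\Phi-\epsilon(d-b).
$$

If $\epsilon=1$, then $v$ has $d$ entries and $w$ has $d-b$. If $\epsilon=0$, both are absent.

**Independence.** We show that the entries of $(u,v,w)$ have independent differentials at $\theta'$ for almost every $Y$. The entries of $B_1,\bar A^\top X_2,v,w$ are independent linear coordinates on the section. It suffices to treat the remaining entries on their common zero set.

On that set $\Delta^\top=\bar B\bar A^\top-C_\star^\top$, where $\bar B$ is free and $\bar A^\top$ is any map vanishing on $\mathcal N_S$. For $S'\supseteq S$, put $\nu'=\nu_{S'}-\nu_S$ and $j=\min\{g,\nu'\}$. At $\theta'$, the map $\bar A^\top$ has rank $r_{S'}+j$ on $U_{S'}/\mathcal N_S$. By (5), the differential of $\Delta^\top|_{U_{S'}}$ has rank

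$$
\varrho(S')=d(r_{S'}+j)+(b-g)(\nu'-j)=d(r_{S'}+j)+(b-j)(\nu'-j).
$$

In particular $\varrho(S)=dr_S$, so the entries of $\Delta^\top X_0$ have independent differentials.

The pair $(S',b-j)$ is admissible. Its lower bound follows from (11). Its upper bound follows from $\mu_{S'}\le\mu$ when $j=g$, and from $\mu_{S'}\le\mu_S+\nu'$ when $j=\nu'$. Minimality of $(S,b)$, direct expansion and (10) now give

$$
\begin{aligned}
q(S'\setminus S)&\le E_0(S',b-j)-E_0(S,b)\\
&=\varrho(S')-\varrho(S)-j(\nu_S-k+b)\ \le\ \varrho(S')-\varrho(S).
\end{aligned}
$$

For $t\notin S$, let $F_t$ be the span of the differentials of $\Delta^\top x_t$, modulo those of $\Delta^\top X_0$. The inequality says that $\dim\sum_{t\in S'\setminus S}F_t\ge q(S'\setminus S)$ for every $S'\supseteq S$. By (6), almost every $Y$ selects independent vectors, as required.

**Volume.** Put $\eta=\tau^{-1/2}$ and work in a small coordinate box around $\theta'$. If $\epsilon=0$, then $K_Y\lesssim\eta^2$ on the set $\|u\|\le\eta$, which has volume $\asymp\eta^\Phi$.

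If $\epsilon=1$, let $\delta$ run over the powers of two between $\sqrt\eta$ and a small constant. The set

$$
\mathcal R_\delta=\{\|u\|\le\eta,\ \|v\|\le\eta/\delta,\ \delta/2<\|w\|\le\delta\}
$$

has volume $\asymp\eta^\Phi(\eta/\delta)^b$, and $K_Y\lesssim\eta^2$ on it. For small $\gamma\in\mathbb R^b$, consider the gauge map

$$
\bar A\mapsto\bar A+A_2\gamma^\top,\qquad B_2\mapsto B_2-\bar B\gamma .
$$

It preserves the section, its volume, the loss and $w$. It adds $\gamma w$ to $\bar A^\top X_2$. Two images of $\mathcal R_\delta$ are therefore disjoint when $\|\gamma-\gamma'\|\ge4\eta/\delta$.

A fixed small ball contains $\gtrsim(\delta/\eta)^b$ points $\gamma$ with this separation. So each $\delta$ contributes volume $\gtrsim\eta^\Phi$. Different values of $\delta$ give disjoint sets, and there are $\asymp\log\tau$ of them.

Finally, take a sequence of points $\theta'$ tending to the teacher. Almost every $Y$ works for all of them. ∎

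### A.3 Gaussian features on a sparse graph

We prove Proposition 3 in four steps.

**Step 1: symmetric and skew elements of $\mathcal M$.** Let $n_+$ and $n_-$ be the dimensions of the spaces of symmetric and skew matrices in $\mathcal M$. We claim that

$$
n_\pm\le Np_\pm.\tag{13}
$$

Form the graph whose edges are pairs of distinct queried nodes that see each other. Both spaces split over its components, and isolated vertices contribute nothing. Take a component with $v\ge2$ vertices and $e$ edges, in which $w$ vertices do not see themselves. It contributes at least $2e-w$ to $N$.

A symmetric element is a choice of $e$ edge weights subject to $w$ row-sum conditions. Any $v-1$ rows of the unsigned incidence matrix of a connected graph are independent. So these conditions have rank at least $\min\{w,v-1\}\ge w/2$. Summing over components gives $n_+\le N/2\le Np_+$.

The skew elements are circulations, which form a space of dimension $z=e-v+1$. If $z>0$, then $v\ge3$ and $z\le Dv/2$. Hence

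$$
e-\frac w2\ge z+\frac v2-1\ge z+\frac v6\ge z\Big(1+\frac1{3D}\Big).
$$

Thus $n_-\le\frac N2\big(1-\frac1{3D+1}\big)\le Np_-$, since $2d-k\ge3D+1$.

**Step 2: an integrable determinant.** Let $\mathcal S$ be the space of matrices whose row $i$ is supported on the closed neighbourhood of $i$ in the graph defining $D$. It contains $M_\pm$ for every $M\in\mathcal M$. Put

$$
\phi(X)=\det(\mathrm{Id}+X^\top X)^{-D}=\mathbb Ee^{-\|X\Xi\|_F^2/2},
$$

where $\Xi$ is a standard Gaussian matrix with one row per node and $2D$ columns. Let $\Xi_i$ consist of the rows in the closed neighbourhood of $i$. Integrating over $X$ row by row gives

$$
\int_{\mathcal S}\phi\asymp\mathbb E\prod_i\det(\Xi_i\Xi_i^\top)^{-1/2}\le\prod_i\Big(\mathbb E\det(\Xi_i\Xi_i^\top)^{-D/2}\Big)^{1/D}.
$$

Here we used the inequality of Finner (1992). It states that $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^D)^{1/D}$ for nonnegative functions of independent variables, provided each variable enters at most $D$ of the functions.

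By Gram–Schmidt, each determinant is a product of independent chi-squared variables with at least $D+1$ degrees of freedom. The right side is therefore finite.

Moreover, $\phi(X+X')\asymp\phi(X)$ for $\|X'\|\le1$. Thickening an affine subspace by a unit ball then shows that the integrals of $\phi$ over affine subspaces of $\mathcal S$ are uniformly bounded.

**Step 3: a joint estimate.** Let $M$ be standard Gaussian in $\mathcal M$. For $\alpha_\pm\ge0$, we claim that

$$
\mathbb E\,\phi(\alpha_+M_+)\phi(\alpha_-M_-)\lesssim(1+\alpha_+)^{-Np_+}(1+\alpha_-)^{-Np_-}.\tag{14}
$$

First integrate along the skew elements of $\mathcal M$, which leaves $M_+$ fixed. Then integrate over their orthogonal complement, on which $M\mapsto M_+$ is injective. Step 2 and $\phi\le1$ give the bound with exponents $(N-n_-,n_-)$.

Exchanging the signs gives exponents $(n_+,N-n_+)$. By (13), the pair $(Np_+,Np_-)$ lies on the segment between these two. A weighted geometric mean of the two bounds proves (14).

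**Step 4: Fourier transform and compression.** Stack the rows of $H$ into a vector $h$. Then

$$
\langle M,H\Delta H^\top\rangle=h^\top Qh,\qquad Q=M_+\otimes\Delta_++M_-\otimes\Delta_-,
$$

and $Q$ is symmetric. Gaussian integration gives

$$
\mathbb E_He^{-\tau K_H}=\mathbb E_M\mathbb E_He^{\mathrm i\sqrt{2\tau}\,h^\top Qh}\le\mathbb E_M\det(\mathrm{Id}+\tau Q^2)^{-1/4}.\tag{15}
$$

Write $s_l^\pm=\sigma_{12l-11}(\Delta_\pm)$ and fix a sign. We choose unit vectors $v_l,w_l$ successively for $l\le J$. At step $l$, work in the orthogonal complement of all earlier vectors and of their images under $\Delta_+$ and $\Delta_-$. This complement has codimension at most $6(l-1)$. Compressing $\Delta_\pm$ to it is a perturbation of rank at most $12(l-1)$. The compression therefore has operator norm at least $s_l^\pm$.

For the plus sign, let $v_l=w_l$ be an eigenvector attaining this norm. For the minus sign, choose an orthonormal pair attaining it. Rotate the pair within its plane to diagonalize the form $\Delta_+$ there; the rotation preserves $v_l^\top\Delta_-w_l$. In both cases

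$$
|v_l^\top\Delta_\pm w_l|\ge s_l^\pm,\qquad v_l^\top\Delta_\mp w_l=0 .
$$

The matrices $V=[v_l]$ and $W=[w_l]$ have orthonormal columns. By construction, $(\mathrm{Id}\otimes V)^\top Q(\mathrm{Id}\otimes W)$ is the direct sum of the matrices $(v_l^\top\Delta_\pm w_l)M_\pm$. Compression does not increase singular values. Taking the geometric mean of the resulting bounds for the two signs, and using $J=8D$, we obtain

$$
\det(\mathrm{Id}+\tau Q^2)^{-1/4}\le\prod_{l=1}^J\Big[\phi(\sqrt\tau s_l^+M_+)\,\phi(\sqrt\tau s_l^-M_-)\Big]^{1/J}.
$$

Insert this in (15), apply Hölder's inequality over $l$, and use (14). ∎

### A.4 Volume at two scales

We prove Proposition 4. If the set is nonempty, we may enlarge the constants and assume that $C_0=C_\star+\Delta_0$ is the product of factors near the teacher. Its first $r$ singular values are then bounded below. So there are uniformly bounded vectors $z_1,\dots,z_r$ for which the $f_i=C_0^\top z_i$ are orthonormal. On the set in question, $\|BA^\top z_i-f_i\|\lesssim2^{-L_1}$.

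Fix the profile $(b_n)_{n\le L_2}$. Lemma 3(a) bounds the volume in $B$, with $\rho_n=r$ for $n\le L_1$ and $\rho_n=0$ afterwards.

For fixed $B=O\Sigma O'^\top$, put $\tilde A=O^\top AO'$. The $(i,l)$ entry of $O^\top AB^\top O$ is $\tilde A_{il}\sigma_l$ for $l\le k$, and zero for $l>k$. Conjugation by $O$ commutes with taking symmetric and skew parts.

Call $(i,l)$ *lower* if $i\ge l$ for the plus sign, or if $i>l$ for the minus sign. The first condition in (8) confines each entry $\tilde A_{il}$ that is not lower to an interval of length $\lesssim\min\{1,2^{-L_1}/\sigma_l\}$. Once these entries are fixed, the second condition confines each lower entry to an interval of length $\lesssim\min\{1,2^{-L_2}/\sigma_l\}$.

Now apply Lemma 3(b). A scale $n\le L_1$ with $b_n=b$ contributes the exponent

$$
(d-b)(k-b+r)+db=d(k+r)-b(k+r-b).
$$

Its minimum is $\Lambda$, attained at $m_r$ values of $b$. A scale $L_1<n\le L_2$ contributes

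$$
(d-b)(k-b)+db-\frac{b(b\mp1)}2=\kappa_\pm+\frac{(k-b)(k-b\mp1)}2\ge\Lambda p_\pm .
$$

Sum over the first $L_1$ scales using Lemma 4. The remaining scales admit at most $(1+L_2-L_1)^k$ nondecreasing profiles. This proves (8). ∎

### A.5 A tie at which the multiplicity varies

Take $d=3$, $k=2$, $T=7$, $q=1$, and a canonical teacher with $C_\star=\operatorname{diag}(1,0,0)$. For generic queries and almost all keys, Theorem 1 gives $\lambda=7/2$ and $m\le3$.

Let $P=\operatorname{diag}(0,P_0)$, where $P_0$ is either rotation by a right angle or $\operatorname{diag}(1,-1)$. Set $Y_t=x_t\times P^\top x_t$. In a complex eigenbasis, the entries of $x(x\times P^\top x)^\top$ span seven cubic monomials. So for generic queries, and for both choices of $P_0$, the seven functionals in (2) are independent. Their common kernel is $\mathcal P=\operatorname{span}\{\mathrm{Id},P\}$.

For all nearby keys, the kernel $\mathcal P$ remains a plane and $K\asymp\operatorname{dist}(\Delta,\mathcal P)^2$. Taking the lower right $2\times2$ block maps $\mathcal P$ isomorphically to a plane $\mathcal P'$. The determinant is a definite form on $\mathcal P'$ in the first case and an indefinite form in the second.

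Proposition 1 of Varadarajan et al. (2026) gives local analytic coordinates $u\in\mathbb R^5$ and $v,w\in\mathbb R^2$, together with flat coordinates. Here $u$ lists the first row and column of $\Delta$, and the Schur complement of $AB^\top$ is $X=vw^\top$.

In the definite case, every limit of $\Delta/\|\Delta\|$ at the teacher has a singular lower block, so it lies outside $\mathcal P$. Hence $K\asymp\|\Delta\|^2$ and $m=2$.

In the indefinite case, linear changes of $v$ and $w$ turn $\mathcal P'$ into the diagonal matrices. In the coordinates $(u,X)$, the plane $\mathcal P$ is then an analytic graph over $(X_{11},X_{22})$. On this graph, $X_{12}$ and $X_{21}$ vanish to second order.

Substitute $v=\xi(1,v')$ and $w=\zeta(1,w')$, which has Jacobian $|\xi\zeta|$. The two off-diagonal equations become $\xi\zeta(w'+O(\xi\zeta))=0$ and $\xi\zeta(v'+O(\xi\zeta))=0$. After an analytic change of coordinates,

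$$
K\asymp\|u'\|^2+\xi^2\zeta^2\|z\|^2,\qquad u'\in\mathbb R^5,\quad z\in\mathbb R^2 .
$$

This chart contributes

$$
\tau^{-5/2}\int|\xi\zeta|\min\{1,(\tau\xi^2\zeta^2)^{-1}\}\,d\xi\,d\zeta\asymp\tau^{-7/2}(\log\tau)^2
$$

to the partition function. So $m=3$ for almost all keys in this open set.
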